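# Non-Adaptive 20 Questions: The Digits of $X, X^2,\dots,X^m$ Achieve the Symmetric Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A target $X$, uniform on $[0,1)$, is to be located from questions fixed in advance. The answers pass through a noisy memoryless channel with symmetric capacity $I$ bits. By asking repeatedly for the binary digits of $X$, Variani, Lahouel, Bar-Hen and Jedynak obtained mean square distortion $\exp(-\Theta(\sqrt n))$ with $n$ questions. Here each digit of $X,X^2,\dots,X^m$ is asked once instead, and this policy is shown to have a sharp threshold. If $mI>1$, the error is of order $2^{-n/m}$ in probability, as with truthful answers, and the distortion is exponentially small. If $mI<1$, the distortion stays bounded away from zero, although the answers carry $nI+O(1)$ bits about $X$. Omitting a periodic set of digits achieves every rational rate below $I$. For $m\ge3$ the proof uses a known smoothing estimate for restricted X-ray transforms.

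## 1. Introduction

Let a target $X$ be uniform on $[0,1)$. We may ask $n$ questions, each about membership of $X$ in some set, and we measure the result by the distortion
$$D_n=E\big[\operatorname{var}(X\mid Y_1,\dots,Y_n)\big],$$
where the $Y_i$ are the answers. If the answers are truthful, the dyadic policy, which asks for the binary digits of $X$ in turn, locates the target to within $2^{-n}$.

Suppose now that the answers are noisy. On a symmetric channel the dyadic policy still minimizes the posterior entropy [2], but its distortion does not tend to zero. Variani, Lahouel, Bar-Hen and Jedynak [1] repaired this by repeating the more significant digits more often. Their Aurelian policy attains
$$D_n=\exp(-\Theta(\sqrt n)).\tag{1}$$
They asked whether any non-adaptive policy has exponentially small distortion, and conjectured that theirs is optimal.

Channel coding settles that question against the conjecture. Random block codes and superposition codes give exponential decay [3, 4], and random codes attain the optimal resolution [5]. In these policies the question sets are read off a codebook drawn for the given $n$. One can substitute deterministic codes such as [6, 7], which are designed for a given message length. One can also dispense with a fixed length by using random tree codes [8], or reduce the randomness by hashing [9]. All of these give up the simple digit questions of [1].

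We show that digit questions already reach the Shannon limit, provided that a digit of $X$ is followed by the same digit of $X^2,X^3,\dots$ rather than by copies of itself. For every rational $R\in(0,1)$ this gives one infinite list of questions with the following property. On every noisy binary-input memoryless channel with symmetric capacity $I>R$, there are estimators $\hat X_n$ and constants $A,c>0$ such that
$$P\big(|\hat X_n-X|>t\,2^{-Rn}\big)\le A\,t^{-c}\qquad\text{for all } n\ge1,\ t\ge1.\tag{2}$$
On a symmetric channel no policy, adaptive or not, satisfies (2) with $R>I$. We prove more for this list: when $R>I$, its distortion does not even tend to zero.

Bound (2) is the kind of guarantee known for random tree codes. To our knowledge, it was not known for any deterministic, closed-form list of questions. Our list involves no codebook and depends on neither $n$ nor the channel. We do not claim that its exponent $c$ matches that of random codes.

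## 2. Information transmission equivalent problem

As in [1], a true answer $b\in\{0,1\}$ is received as a sample from a density $f_b$ on an arbitrary output space, independently across questions. Throughout, the channel is neither noiseless nor useless:
$$0<\omega:=\int\min(f_0,f_1)<1.$$
Put $Q=(f_0+f_1)/2$ and $r_b=f_b/Q\in[0,2]$. Logarithms are in base 2. The *symmetric capacity* is
$$I=\tfrac12\sum_b E_Q[r_b\log r_b]\in(0,1).$$
It equals the capacity when the channel is symmetric.

Write $b_k(u)=\lfloor 2^ku\rfloor \bmod 2$ for the $k$th binary digit of a real number $u$. Given functions $g_1,\dots,g_m$, question $(j,k)$ asks whether $b_k(g_j(X))=1$. We call $k\ge1$ its *level*. In transmission terms, the encoder maps the message to a point on a curve and sends digits of the coordinates with no further coding.

**Definition 1.** A *curved digit policy* consists of a curve and a schedule.

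- The curve is a $C^\infty$ map $g=(g_1,\dots,g_m):\mathbb R\to\mathbb R^m$, with $m\ge2$ and $g_1(x)=x$. Neither $g_2''$ nor $\det(g',g'',\dots,g^{(m)})$ vanishes on $[0,1]$.
- The schedule is a set of pairs $(j,k)$ that is periodic in $k$, with period $L\ge2$. It contains $(2,1)$, $(2,2)$ and every $(1,k)$.

The scheduled questions are asked once each, in order of level. We write $\kappa$ for the average number of questions per level.

The main example is $g(x)=(x,x^2,\dots,x^m)$ with all digits scheduled, for which $\kappa=m$. In general, $n$ questions complete $n/\kappa+O(1)$ levels, so the policy is a code of rate $1/\kappa$.

## 3. End-to-end distortion

The first two results locate the threshold of every curved digit policy. Constants may depend on the curve, the schedule and the channel. Proofs are in the Appendix.

**Theorem 1.** *If a curved digit policy has $\kappa I>1$, then there are estimators $\hat X_n$ and constants $A,c>0$ such that*
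$$P\big(|\hat X_n-X|>t\,2^{-n/\kappa}\big)\le A\,t^{-c}\qquad(n\ge1,\ t\ge1).$$
*In particular, $D_n$ decays exponentially in $n$.*

**Theorem 2.** *If a curved digit policy has $\kappa I<1$, then*
$$\inf_n D_n>0\qquad\text{and}\qquad \sup_n\big|\,I(X;Y_1,\dots,Y_n)-nI\,\big|<\infty .$$

Below the threshold, then, the policy behaves like the dyadic one. On a symmetric channel it is optimal for the entropy loss of [2] up to an additive constant, yet it does not locate the target.

For example, the digits of $X$ and $X^2$ have their threshold on the binary symmetric channel at the crossover probability $0.110\ldots$, where the capacity is $1/2$. The channel used in the experiments of [1] has $p_{0\to0}=0.9$ and $p_{1\to1}=0.8$, so $I=0.397\ldots$. There the digits of $X$ and $X^2$ leave the distortion bounded below, and adding those of $X^3$ makes it exponentially small.

The gain does not come merely from using several functions.

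**Proposition 1.** *Let $g_1,\dots,g_m$ be fixed affine functions with rational slopes. Every non-adaptive policy made of $n$ questions $(j,k)$, with arbitrary repetitions, has $D_n\ge2^{-A\sqrt n}$.*

The proofs of the theorems examine short windows of levels. In such a window the curve looks like a line with direction $g'(X)$ and an independent uniform position. This passage to tangent lines follows the idea of local entropy averages [10].

The likelihood of the answers is a product over digits, and its integrals along these lines must be controlled. The directions form only a one-parameter family, so this is a restricted projection problem of the kind solved in [11]. We use the X-ray estimates of [12, 13] in $L^p$ with $p$ near 1, together with a Rényi moment computation familiar from channel resolvability [14]. This yields Theorem 2 below the threshold, and a short list of candidates above it.

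To choose from the list, we use the fact that $x'-x$ and $g_2(x')-g_2(x)$ determine $x$ when $x'\ne x$. The resulting count resembles the one for the Wozencraft ensemble in [15]. The principle that short lists and good distance together give unique decoding appears in [16].

## 4. Power coding scheme

**Definition 2 (Power policy).** Let $R\in(0,1)$ be rational. Put $m=\lceil1/R\rceil$ and write $1/R=m-1+u/L$ with integers $2\le u\le L$. At level $k$, ask for the $k$th digit of each of $X,X^2,\dots,X^{m-1}$. Ask also for the $k$th digit of $X^m$ if $k$ is congruent to one of $1,\dots,u$ modulo $L$.

This is a curved digit policy with $\kappa=1/R$, so Theorems 1 and 2 apply.

**Corollary 1.** *The power policy of rate $R$ satisfies (2) on every channel with $I>R$. It has $\inf_nD_n>0$ on every channel with $I<R$.*

No policy satisfies (2) at a rate above capacity. Indeed, (2) with $t=n$ and Fano's inequality give $I(X;Y_1,\dots,Y_n)\ge Rn-o(n)$. Each answer contributes at most the capacity, even under adaptive questioning.

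If the best rate is not required, a single list serves all channels.

**Corollary 2.** *Let question number $2^{j-1}(2k-1)$ ask for the $k$th digit of $X^j$. On every channel of Section 2, this policy has exponentially small distortion.*

*Proof.* Fix $m>1/I$. The first $n$ questions include all $(j,k)$ with $j\le m$ and $k\le n/2^m$. Apply Theorem 1 to these. ∎

## 5. Non-uniform distribution

If the prior has a density bounded by $M$, every error probability is at most $M$ times its value under the uniform prior. Theorem 1 and Corollary 2 therefore hold with the same questions and estimators. The conclusion $\inf_nD_n>0$ of Theorem 2 holds for every prior with a density, as shown in Section 7.4.

For a prior with distribution function $F$, the policy of [1] asks for the digits of $F(X)$ in place of those of $X$. It can be much better to ask for both. If the density is smooth and its derivative does not vanish on $[0,1]$, then $(x,F(x))$ is a curve as in Definition 1. Asking once for each digit of $X$ and of $F(X)$ then gives exponentially small distortion whenever $I>1/2$.

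## 6. Conclusion

The rate (1) cannot be improved with digits of $X$, or of a fixed family of its rational affine images. With digits of the powers of $X$, the distortion becomes exponentially small at every rational rate below the symmetric capacity, and stays bounded below at every rational rate above it. The critical case $\kappa I=1$, the best exponent $c$ and the cost of decoding are left open.

## 7. Appendix

The positive constants $A$ and $c$ may change from line to line. They depend only on the curve, the schedule, the channel and fixed parameters such as $\varepsilon$ and $p$.

### 7.1 Cells and equidistribution

A *cell of level $k$* is a nonempty level set in $[0,1)$ of the map $x\mapsto\lfloor2^kg(x)\rfloor\in\mathbb Z^m$. Let $C_k(x)$ be the cell containing $x$. Cells of successive levels are nested, and the true answers of levels at most $k$ are constant on each cell of level $k$.

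Since $g_1(x)=x$, a cell of level $k$ lies in a dyadic interval of length $2^{-k}$. Since $g$ is Lipschitz on $[0,1]$, an interval of that length meets at most $A$ cells of level $k$. Hence $V_k(x):=2^k|C_k(x)|$ satisfies
$$V_k\le1,\qquad P\big(V_k(X)<\tau\big)\le A\tau\quad(\tau>0).\tag{3}$$

Put $Z_k(x)=2^kg(x)-\lfloor2^kg(x)\rfloor\in[0,1)^m$. The $i$th digit of its $j$th coordinate is $b_{k+i}(g_j(x))$. Fix
$$\beta=\frac1{m(m+2)(m+3)},\qquad \eta=\frac\beta{m+3}.$$

**Lemma 1.** *For each $k$, one can couple $X$ with a uniform point $(S,Z)$ of $[0,1)\times[0,1)^m$ so that, with probability at least $1-A2^{-\beta k}$, the points $(X,Z_k(X))$ and $(S,Z)$ lie in the same dyadic cube of side $2^{-\lfloor\beta k\rfloor}$.*

*Proof.* The vectors $g',\dots,g^{(m)}$ span $\mathbb R^m$ at each point of $[0,1]$. So there is a fixed finite partition of $[0,1]$ into intervals with the following property. For each $\xi\in\mathbb R^m$ and each interval, some derivative of $\xi\cdot g$ of order between 1 and $m$ has modulus at least $c|\xi|$ throughout that interval. Van der Corput's lemma, or integration by parts when the order is 1, gives
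$$\sup_{0\le y\le1}\Big|\int_0^y e^{2\pi i\,\xi\cdot g(x)}dx\Big|\le A|\xi|^{-1/m}\qquad(|\xi|\ge1).$$

Let $\mu$ be the law of $(X,Z_k(X))$ and let $(h_0,h)\in\mathbb Z\times\mathbb Z^m$. If $h\ne0$, take $\xi=2^kh$ and integrate by parts to get $|\hat\mu(h_0,h)|\le A(1+|h_0|)2^{-k/m}$. If $h=0$ and $h_0\ne0$, the coefficient vanishes.

The Erdős–Turán–Koksma inequality gives, for every box $B$ and integer $H\ge1$,
$$\big|\mu(B)-|B|\big|\le A\Big(\frac1H+\sum_{0<\|(h_0,h)\|_\infty\le H}|\hat\mu(h_0,h)|\Big)\le A\Big(\frac1H+H^{m+2}2^{-k/m}\Big).$$
With $H=\lceil2^{(m+2)\beta k}\rceil$, this is at most $A2^{-(m+2)\beta k}$. There are at most $2^{(m+1)\beta k}$ dyadic cubes of the stated size. So the two laws of the cube differ by at most $A2^{-\beta k}$ in total variation, and a maximal coupling proves the lemma. ∎

### 7.2 Cancellation along the curve

We use the following published result.

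**X-ray theorem** ([12] for $d=2$, [13] for $d\ge3$). *Let $\gamma$ be a smooth curve in $\mathbb R^d$ with $\det(\gamma',\dots,\gamma^{(d)})\ne0$ on an open interval $J$. Let $\psi\in C_c^\infty(J)$ and $\chi\in C_c^\infty(\mathbb R)$. There is $p_0\in(1,2]$ such that, for $1<p<p_0$ and $0<\alpha<1-1/p$, the operator*
$$\varphi\mapsto\psi(s)\int\varphi\big(t,w+t\gamma(s)\big)\chi(t)\,dt$$
*is bounded from $L^p(\mathbb R^{d+1})$ to the Sobolev space $L^p_\alpha(\mathbb R^{d+1})$ in the variables $(w,s)$.*

The location of the support of $\chi$ is immaterial, by an affine change of $t$.

Take $d=m-1$ and $\gamma=(g_2',\dots,g_m')$. Then $\det(\gamma',\dots,\gamma^{(d)})=\det(g',\dots,g^{(m)})$, which is nonzero near $[0,1]$. Extend functions on $[0,1)^m$ by zero and put
$$\mathcal R\varphi(w,s)=\int\varphi\big(t,w+t\gamma(s)\big)\,dt .$$
The theorem implies that, for $p$ and $\alpha$ as above and all $v\in\mathbb R^d$,
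$$\|\mathcal R\varphi(\cdot+v,\cdot)-\mathcal R\varphi\|_{L^p(\mathbb R^d\times[0,1])}\le A|v|^\alpha\|\varphi\|_p.\tag{4}$$

For $m=2$, inequality (4) is elementary, with $p_0=2$. The Fourier transform of $\mathcal R\varphi(\cdot,s)$ is $\hat\varphi(-\gamma(s)\xi,\xi)$. The substitution $s\mapsto-\gamma(s)\xi$ is monotone, with derivative at least $c|\xi|$ in modulus. Plancherel's theorem then gives (4) with $p=2$ and $\alpha=1/2$. Interpolation with the trivial case $p=1$, $\alpha=0$ gives the rest.

For $\varphi$ on $[0,1)^m$, define
$$T_k\varphi(x)=2^k\int_{C_k(x)}\varphi\big(Z_k(x')\big)\,dx' .$$
This function is constant on cells of level $k$, and $T_k1=V_k$.

**Lemma 2.** *Let $p,\alpha$ be as in (4), and let $1\le N\le\eta k$. Suppose that $\varphi$ is constant on dyadic cubes of side $2^{-N}$, and changes sign when the $N$th digit of the $j$th coordinate is flipped. Then*
$$\|T_k\varphi\|_{L^p[0,1)}\le A2^{-\alpha N}\|\varphi\|_p .$$

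*Proof.* We first prove the bound for $\mathcal R\varphi$. Put $h=2^{-N}$, and let $\Phi$ be the primitive of $\varphi$ in the $j$th coordinate, started at $-\infty$. By the sign change, $|\Phi|\le h|\varphi|$ pointwise.

The function $\mathcal R\varphi(\cdot,s)$ is the push-forward of $\varphi$ under the linear map
$$\pi_s(z)=(z_2,\dots,z_m)-z_1\gamma(s).$$
Since $\varphi=\partial_j\Phi$, we have $\mathcal R\varphi=(\pi_se_j)\cdot\nabla_w\mathcal R\Phi$ as distributions in $w$.

Let $\zeta_h$ be a smooth compactly supported mollifier in $w$ at scale $h$. By (4),
$$\|\mathcal R\varphi-\zeta_h*\mathcal R\varphi\|_p\le Ah^\alpha\|\varphi\|_p.$$
The kernel $\nabla\zeta_h$ has mean zero, so (4) applied to $\Phi$ gives
$$\|\zeta_h*\mathcal R\varphi\|_p\le A\|\nabla\zeta_h*\mathcal R\Phi\|_p\le Ah^{\alpha-1}\|\Phi\|_p\le Ah^\alpha\|\varphi\|_p .$$
Thus $\|\mathcal R\varphi\|_p\le A2^{-\alpha N}\|\varphi\|_p$.

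Now use the coupling of Lemma 1 and compare
$$T_k\varphi(X)=\int_{-1}^1\varphi\big(2^kg(X+2^{-k}t)-\lfloor2^kg(X)\rfloor\big)\,dt$$
with
$$U=\int_{-1}^1\varphi\big(Z+tg'(S)\big)\,dt=\mathcal R\varphi(\pi_SZ,S).$$
Given $S$, the point $\pi_SZ$ has density at most 1. Hence $E|U|^p\le\|\mathcal R\varphi\|_p^p$.

When the coupling succeeds, Taylor's formula shows that the two arguments of $\varphi$ differ by at most $A2^{-\beta k}$. The integrands then agree unless some coordinate of $Z+tg'(S)$ lies within $A2^{-\beta k}$ of $2^{-N}\mathbb Z$. For each $t$, this has probability at most $A2^{N-\beta k}$.

Both integrals are bounded by $\|\varphi\|_\infty$, and $\|\varphi\|_\infty^p\le2^{mN}\|\varphi\|_p^p$. Therefore
$$E|T_k\varphi(X)-U|^p\le A2^{N-\beta k}\|\varphi\|_\infty^p\le A2^{-2N}\|\varphi\|_p^p .$$
Since $2/p>\alpha$, the lemma follows. ∎

We apply this to likelihoods. Consider the *window* of levels $(k,k+N]$. List its questions in order as $(j_i,k+N_i)$, $1\le i\le M$, so that $M=\kappa N+O(1)$ and $i=\kappa N_i+O(1)$. For answers $y=(y_1,\dots,y_M)$ and $z\in[0,1)^m$, put
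$$\sigma_i(z)=2b_{N_i}(z_{j_i})-1,\qquad \Lambda^i_y(z)=\prod_{l\le i}r_{b_{N_l}(z_{j_l})}(y_l).$$
Let $\theta=(r_1-r_0)/2$. Then $|\theta|\le1$ and
$$\Lambda_y^i-\Lambda_y^{i-1}=\theta(y_i)\,\sigma_i\Lambda_y^{i-1}.\tag{5}$$
Given $C_k(X)=C_k(x)$, the first $i$ answers of the window have density
$$T_k\Lambda_y^i(x)/V_k(x)\tag{6}$$
with respect to $Q^{\otimes i}$. Write $\|\cdot\|_{p,*}$ for the $L^p$ norm in $(x,y)$ under $dx\otimes Q^{\otimes M}$.

**Lemma 3.** *For every $\varepsilon>0$ there is $p>1$ such that, for $1\le N\le\eta k$ and $i\le M$,*
$$\|T_k(\sigma_i\Lambda^{i-1})\|_{p,*}\le A\,2^{(1-1/p)(\kappa I-1+\varepsilon)N_i}.$$

*Proof.* For $s>0$ with $s\ne1$, set
$$I_s=\frac1{s-1}\log\Big(\tfrac12\sum_bE_Q\,r_b^s\Big).$$
Since $0\le r_b\le2$, we have $I_s\to I$ as $s\to1$. Choose $p\in(1,p_0)$ and $0<\alpha<1-1/p$ such that
$$(1-1/p)\kappa I_p-\alpha\le(1-1/p)(\kappa I-1+\varepsilon).$$

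No question is repeated, so $\sigma_i\Lambda_y^{i-1}$ satisfies the hypotheses of Lemma 2 with $N_i$ in place of $N$. The digits of a uniform point are independent fair bits, so
$$E_{y\sim Q^{\otimes M}}\|\Lambda_y^{i-1}\|_p^p=2^{(p-1)I_p(i-1)}.$$
Raise the bound of Lemma 2 to the power $p$ and average over $y$. ∎

### 7.3 Proof of Theorem 1

#### 7.3.1 Short lists

Fix $\varepsilon>0$. Write $\Lambda=\Lambda^M$, and let $Y$ denote the answers in the window. Let $C'$ be a cell of level $k+N$, contained in the cell $C$ of level $k$. Call $C'$ *heavy* if
$$\int_{C'}\Lambda_Y(Z_k(x))\,dx\ \ge\ 2^{-\varepsilon N}\int_C\Lambda_Y(Z_k(x))\,dx\ >\ 0 .$$
Each $C$ contains at most $2^{\varepsilon N}$ heavy cells.

**Lemma 4.** *If $\kappa I>1$ and $1\le N\le\eta k$, then $C_{k+N}(X)$ is heavy with probability at least $1-A2^{-cN}$.*

*Proof.* For $C'=C_{k+N}(X)$, the ratio of the two integrals is
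$$\frac{2^{-N}\,V_{k+N}(X)\,\Lambda_Y(Z_k(X))}{T_k\Lambda_Y(X)}.$$
Put $u=\varepsilon/4$. It suffices to show that each of the following fails with probability at most $A2^{-cN}$:
$$V_{k+N}(X)\ge2^{-uN},\qquad \Lambda_Y(Z_k(X))\ge2^{(\kappa I-u)N},\qquad T_k\Lambda_Y(X)\le2^{(\kappa I-1+2u)N}.$$

For the first, use (3).

For the second, Lemma 1 shows that the true answers in the window are within $A2^{-N}$ of independent fair bits in total variation. For fair bits and $0<s<1$, the moment of order $-s$ of the likelihood is $2^{-sI_{1-s}M}$. Choose $s$ with $\kappa I_{1-s}>\kappa I-u/2$ and apply Markov's inequality.

For the third, apply Lemma 3 with $u$ in place of $\varepsilon$, and sum (5) over $i$. There are at most $m$ questions per level and $\kappa I-1+u>0$, so the sum is bounded by a constant times its last term. Together with (6), this gives
$$E\big[V_k(X)\,(T_k\Lambda_Y(X))^{p-1}\big]=\|T_k\Lambda\|_{p,*}^p\le A2^{(p-1)(\kappa I-1+u)N}.$$
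By (3) and Markov's inequality, the failure probability is at most $A\tau+A\tau^{-1}2^{-(p-1)uN}$ for every $\tau>0$. Take $\tau=2^{-(p-1)uN/2}$. ∎

#### 7.3.2 Distance

**Lemma 5.** *There is $a\in(0,1/2)$ with the following property. For $1\le\ell\le q$, with probability at least $1-A2^{-c\ell}$, every $x'\in[0,1)$ with $|x'-X|\ge2^{\ell-q}$ differs from $X$ in more than $a\ell$ true answers of levels at most $q$.*

*Proof.* Fix an integer $H$ with $\ell\le H<q$. Call a pair $(x,x')$ *bad* if
$$2^{H-q}\le|x'-x|<2^{H+1-q}$$
and their true answers up to level $q$ differ in at most $aH$ places. We show that the first members of bad pairs are covered by intervals of total length at most $A2^{-H/(2L)}$. Summing over $H$ then proves the lemma.

For $j=1,2$, put $\Delta_j=\lfloor2^qg_j(x')\rfloor-\lfloor2^qg_j(x)\rfloor$. With $h=q-H$,
$$\Delta_j=2^H\big(\lfloor2^hg_j(x')\rfloor-\lfloor2^hg_j(x)\rfloor\big)+\sum_{i=h+1}^q2^{q-i}\big(b_i(g_j(x'))-b_i(g_j(x))\big).$$
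For a bad pair the first bracket is bounded, so it takes at most $A$ values. For each $j$, the scheduled digits in the sum have at most
$$W=\sum_{w\le aH}\binom Hw2^w$$
patterns of differences. Choose $a$ so small that $W\le2^{H/(4L)}$ for all $H$.

All digits of $g_1$ are scheduled, as are those of $g_2$ at levels congruent to 1 or 2 modulo $L$. The remaining digits of $g_2$ form at most $H/L+2$ runs, each of length at most $L-2$. Each run contributes one of fewer than $2^{L-1}$ values to the sum. Hence, over all bad pairs, $(\Delta_1,\Delta_2)$ takes at most
$$AW^2\,2^{H(1-1/L)}\le A2^{H-H/(2L)}$$
values.

Suppose that the bad pairs $(x,x')$ and $(y,y')$ have the same $(\Delta_1,\Delta_2)$. Then $x'-x$ and $y'-y$ differ by at most $2^{1-q}$, and so do the corresponding increments of $g_2$. The slope
$$G(x,x')=\frac{g_2(x')-g_2(x)}{x'-x}=\int_0^1g_2'\big(x+t(x'-x)\big)\,dt$$
therefore satisfies $|G(x,x')-G(y,y')|\le A2^{-H}$.

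On the other hand, $g_2''$ has constant sign and is bounded away from zero. If $|x-y|>2^{2-q}$, the integral formula gives $|G(x,x')-G(y,y')|\ge c|x-y|$. So in every case $|x-y|\le A2^{-H}$. Each value of $(\Delta_1,\Delta_2)$ thus confines $x$ to an interval of length $A2^{-H}$, which gives the claimed covering. ∎

#### 7.3.3 The estimator

Let $q=n/\kappa+O(1)$ be the number of completed levels. We use only the answers from these levels.

**Setting answers aside.** Choose $\delta\in(0,1)$ so small that the channel $\tilde f_b=(1-\delta)f_b+\delta Q$ has symmetric capacity greater than $1/\kappa$. Set each answer aside independently with probability $\delta$, and replace it by a fresh sample from $Q$. The resulting sequence $\tilde Y$ is distributed as the output of the channel $\tilde f$.

The *score* of a cell of level $q$ is its likelihood under $f$ for the answers set aside.

Condition on $(X,\tilde Y)$. The answers are still set aside independently, each with probability
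$$\delta Q(\tilde Y_i)/\tilde f_b(\tilde Y_i)\ge\delta/2,$$
where $b$ is the true answer. Those set aside are independent, with laws $f_b$. Put $B=\int\sqrt{f_0f_1}<1$, and define $\lambda\in(0,1)$ by $2^{-\lambda}=1-\delta(1-B)/2$. Suppose that a cell $C$ differs from $X$ in $w$ true answers. Markov's inequality for the square root of the ratio of scores gives
$$P\big(\operatorname{score}(C)\ge\operatorname{score}(C_q(X))\,\big|\,X,\tilde Y\big)\le2^{-\lambda w}.\tag{7}$$

**Plausible cells.** Put $\varepsilon=\lambda a/5$. A *scale* is a power of two $\ell$ with $2/(\eta\varepsilon)\le\ell\le q$. For each scale, set
$$k_0=\max(q-2\ell,0)+\lceil\varepsilon\ell\rceil,\qquad N=\lfloor\eta\varepsilon\ell\rfloor .$$
Then $\eta\varepsilon\ell/2\le N\le\eta k_0$ and $0\le q-k_0\le2\ell$. Cut the levels $(k_0,q]$ into consecutive windows of length $N$, leaving fewer than $N$ levels at the end. There are at most $4/(\eta\varepsilon)$ windows.

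Call a cell of level $q$ *$\ell$-plausible* if, for each of these windows, it lies in a heavy cell. Heaviness is computed from $\tilde Y$ and $\tilde f$, so plausibility depends on $\tilde Y$ alone.

Let $J_\ell$ be the set of points of $[0,1)$ within $2^{2\ell+1-q}$ of $X$. It meets at most $A2^{\varepsilon\ell}$ cells of level $k_0$. Each of these contains at most $2^{2\varepsilon\ell}\cdot A2^N$ plausible cells, where the factor $A2^N$ accounts for the leftover levels. Hence at most $A2^{4\varepsilon\ell}$ plausible cells meet $J_\ell$.

Let $\mathcal F_\ell$ be the event that at least one of the following occurs.

1. The cell $C_q(X)$ is not $\ell$-plausible.
2. The conclusion of Lemma 5 fails for $\ell$.
3. Some $\ell$-plausible cell meeting $J_\ell$ differs from $X$ in more than $a\ell$ true answers and scores at least as much as $C_q(X)$.

By Lemma 4, Lemma 5 and (7),
$$P(\mathcal F_\ell)\le A2^{-c\ell}+A2^{(4\varepsilon-\lambda a)\ell}\le A2^{-c\ell}.$$

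**Decoding.** Start from the estimate 0 and run through the scales in decreasing order. At scale $\ell$, consider the $\ell$-plausible cells that contain a point within $2^{2\ell-q}$ of the current estimate. Choose one of highest score, and move the estimate to such a point in it. If there is no such cell, do not move.

Suppose that the current estimate is within $2^{2\ell-q}$ of $X$ and that $\mathcal F_\ell$ does not occur. Then $C_q(X)$ is among the candidates. The chosen cell meets $J_\ell$ and scores at least as much as $C_q(X)$, so it differs from $X$ in at most $a\ell$ true answers. By Lemma 5, the new estimate is within $2^{\ell-q}$ of $X$. This is the hypothesis needed at scale $\ell/2$. At the largest scale the hypothesis holds because $2\ell>q$.

The moves made after scale $\ell$ total at most $2^{\ell+1-q}$. So for every scale $\ell$, the final estimate satisfies
$$P\big(|\hat X_n-X|>3\cdot2^{\ell-q}\big)\le\sum_{\ell'\ge\ell}P(\mathcal F_{\ell'})\le A2^{-c\ell}.$$

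For $1\le t\le2^q$, take the largest scale with $3\cdot2^\ell\le t$. It satisfies $2^{2\ell}>t/3$, and if there is no such scale then $t$ is bounded. This gives
$$P\big(|\hat X_n-X|>t2^{-q}\big)\le At^{-c}.$$
For $t>2^q$ the probability is zero.

It follows that $E(2^q|\hat X_n-X|)^{c/2}\le A$. Fix a value of the auxiliary randomness for which this moment bound holds. By Markov's inequality, the resulting deterministic estimator has the stated tail. Finally, $t=2^{q/2}$ gives $D_n\le2^{-q}+A2^{-cq}$. ∎

### 7.4 Proof of Theorem 2

#### 7.4.1 Information

Let $\xi_i\in\{-1,1\}$ encode the true answer to the $i$th question of the policy, and put
$$\mu_i=E[\xi_i\mid Y_1,\dots,Y_{i-1}].$$
We claim that $\sum_iE|\mu_i|<\infty$.

Suppose that question $i$ has level $K\ge2/\eta$. Put $N=\lfloor\eta K/2\rfloor$ and $k=K-N$, so that $1\le N\le\eta k$. Let $h$ be the position of this question in the window $(k,k+N]$. Then $N_h=N$.

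Conditioning also on $C_k(X)$ can only increase the mean modulus of the conditional expectation. Given $C_k(X)$, the answers of levels at most $k$ are independent of $X$ and the later answers. Bayes' rule and (6) therefore give
$$E|\mu_i|\le\int_0^1\frac{E_{y\sim Q^{\otimes M}}\big|T_k(\sigma_h\Lambda_y^{h-1})(x)\big|}{V_k(x)}\,dx .$$
The integrand is at most 1, since $E_Qr_b=1$. Split the integral according to whether $V_k(x)<\tau$. By (3), and by Lemma 3 with $\varepsilon=(1-\kappa I)/2$,
$$E|\mu_i|\le A\tau+A\tau^{-1}2^{-cN}.$$
Optimizing over $\tau$ gives $E|\mu_i|\le A2^{-cK}$. Each level has at most $m$ questions, so the claim follows.

Given the past, $Y_i$ has density $1+\mu_i\theta$ with respect to $Q$. Its relative entropy from $Q$ is at most $\mu_i^2\log e\le2|\mu_i|$. Let $P_n$ be the law of the first $n$ answers. The chain rule gives
$$\sup_n\operatorname{KL}(P_n\,\|\,Q^{\otimes n})<\infty.\tag{8}$$

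We also have
$$I(X;Y_1,\dots,Y_n)=\sum_{i\le n}E\operatorname{KL}\big(f_{(1+\xi_i)/2}\,\|\,Q\big)-\operatorname{KL}(P_n\,\|\,Q^{\otimes n}).$$
The two values $\operatorname{KL}(f_b\|Q)$ lie in $[0,1]$ and average to $I$. So the $i$th summand differs from $I$ by at most $|E\xi_i|\le E|\mu_i|$. This proves the information statement.

#### 7.4.2 Distortion

By (8), the martingale $dP_n/dQ^{\otimes n}$ is uniformly integrable. Hence the law of the whole answer sequence $Y$ is absolutely continuous with respect to $Q^{\otimes\infty}$. The same then holds under any prior with a density.

Suppose that $\inf_nD_n=0$. Then $X=\Psi(Y)$ almost surely, for some measurable $\Psi$ with values in $[0,1]$.

Let $\nu=\min(f_0,f_1)/\omega$, and replace the first $n$ answers by independent samples from $\nu$. Since $\nu\le f_b/\omega$, the new joint law of target and answers is absolutely continuous with respect to the old one. So $\Psi$ still recovers $X$ almost surely, and Fubini's theorem gives
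$$X=\int\Psi(y,Y_{n+1},Y_{n+2},\dots)\,d\nu^{\otimes n}(y)\qquad\text{a.s., for every }n.$$

Taking the upper limit in $n$ shows that $X$ is almost surely equal to a tail function of $Y$. By Kolmogorov's zero–one law, this function is almost surely constant under $Q^{\otimes\infty}$, and therefore under the law of $Y$. This is impossible, because $X$ has a density. ∎

### 7.5 Proof of Proposition 1

Let $d$ be a common denominator of the slopes, and let $t_i$ be the number of questions of level $i$. Put
$$s_k=\sum_{i\le k}t_i2^{i-k},\qquad\text{so that}\qquad\sum_ks_k\le2n.$$
Among the first $\lceil\sqrt n\rceil$ integers $k\ge\log(2d)$, choose one with $s_k\le2\sqrt n$. Set $v=d2^{-k}\le1/2$.

Replacing $x$ by $x+v$ adds a bounded integer multiple of $2^{-k}$ to each $g_j(x)$. This changes no digit of level greater than $k$. It changes a given digit of level $i\le k$ only on a set of $x$ of measure at most $A2^{i-k}$. So the number $w(x)$ of true answers on which $x$ and $x+v$ differ satisfies
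$$\int_0^{1-v}w(x)\,dx\le As_k\le A\sqrt n .$$

The answer densities at $x$ and $x+v$ have a pointwise minimum of mass at least $\omega^{w(x)}$. For any estimate $u$, we have $(u-x)^2+(u-x-v)^2\ge v^2/2$. Integrating over $x$ and applying Jensen's inequality,
$$2D_n\ge\frac{v^2}2\int_0^{1-v}\omega^{w(x)}dx\ge\frac{v^2}4\,\omega^{A\sqrt n}.$$
Since $k\le\sqrt n+A$, the proposition follows. ∎
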